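# Bootstrapped Energy Matching Without Accumulated Bias: When a Boltzmann Sampler Can Be Trained at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped diffusion samplers learn each noised energy from their own estimate at a lower noise level, so errors pass from level to level. We prove that this accumulation can be removed and that the remaining obstacle is exploration. We assume that the model class approximates the noised energies with an error $\delta$ that need not shrink with the number of levels or the desired accuracy. Given a replay buffer that covers the target, with arbitrary mode weights, we train an arbitrarily accurate sampler using polynomially many energy evaluations and model updates. This holds for every class of polynomial metric entropy, including neural networks. With no data at all, the cost is polynomial in the number of places at which the class can hide an energy well. For every convex class, a polynomial dependence on this number is necessary in the worst case. For models linear in $D$ features and $\delta\le1$, the worst-case data-free running time is $\exp(\tilde\Theta((\delta^2D)^{1/3}))$, up to polynomial factors. No isoperimetric or mixing assumption is made.

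## 1 Introduction

Equilibrium simulation requires samples from a density $\mu_{\rm target}\propto e^{-\mathcal E}$ of which only the energy $\mathcal E$ is known. Local Markov chains can take exponential time to cross energy barriers. A diffusion sampler avoids the barriers, but it needs the energies of the noised target, and these must be learned without samples from that target.

iDEM (Akhound-Sadegh et al., 2024) trains on importance sampling estimates, which deteriorate as the noise grows. OuYang, Qiang and Hernández-Lobato (2026) proposed BNEM, which estimates each noised energy from the model at a slightly lower noise level. They observe that this exchanges variance for an accumulated bias. Their approximate formula for the bias assumes that every regression is solved exactly at every point. Two basic questions remain.

- **(Q1)** *If the model can roughly represent the noised energies and the replay buffer visits every mode, can bootstrapping produce an accurate sampler at polynomial cost?*
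- **(Q2)** *When is this possible from scratch, so that training must also find the modes?*

The difficulty is circular. A bootstrapped label is reliable only if the model is already accurate at the points used to compute it. Checking those points takes further labels, whose number can grow exponentially with the number of levels.

We answer both questions for a variant of BNEM that continues each bootstrapped estimate down to the clean energy. Our contributions are the following.

- **A covering buffer suffices** (Theorem 1). The class needs only average-case approximation and online learnability. The sampler and the free energy estimate reach any prescribed accuracy at a fixed approximation error.
- **The cost of data-free training is determined by one number** (Theorems 2 and 3). We call it the needle number of the class. The upper bound holds for all learnable classes and the lower bound for all convex classes.
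- **Linear models can be trained from scratch in polynomial time** when $\delta=O(D^{-1/2}\log 2D)$ (Corollary 1). The exponent $1/2$ is optimal, even for Gaussian noise and Fourier features (Proposition 1).

To our knowledge, these are the first polynomial training guarantees for diffusion-based Boltzmann samplers that need no mixing assumption and have no error floor from model misspecification.

## 2 Preliminary

**Noised energies.** Consider spaces $X_0,\dots,X_N$ with $X_N=\{o\}$, and known Markov kernels $Q_i$ from $X_i$ to $X_{i-1}$. We call $o$ the root. Given a clean energy $\mathcal E_0$, define finite positive functions $p_i=e^{-\mathcal E_i}$ by

$$p_i(x)=Q_ip_{i-1}(x)=\mathbb E_{y\sim Q_i(x)}\,p_{i-1}(y).$$

The *exact denoiser* starts at $o$ and moves with the kernels $Q_i(x,dy)\,p_{i-1}(y)/p_i(x)$. Write $\pi_i$ for its law at level $i$. The target is $\mu=\pi_0$, and the partition function is $Z=p_N(o)$. We assume that adjacent levels are close:

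$$p_{i-1}(y)\le C\,p_i(x)\qquad\text{for all $x$ and $Q_i(x)$-almost all }y.\tag{1}$$

**Masking noise.** Let $X_i=\{0,1\}^{N-i}$, and let $Q_i$ append a uniform bit. Then (1) holds with $C=2$ for every energy.

**Gaussian noise.** Let

$$\mathcal E(x)=\|x\|^2/2+W(x)\quad\text{on }\mathbb R^d,\qquad W\text{ is $L$-Lipschitz},\ L\ge1.\tag{2}$$

Up to rescaling, this covers Gaussian mixtures with a common covariance and harmonically confined clusters with smoothed Lennard-Jones interactions. For $t\in[0,1]$ put $W_t(x)=-\log\mathbb E\,e^{-W(x+\sqrt t\,\xi)}$, where $\xi\sim\mathcal N(0,I)$. The energy that BNEM learns at noise variance $\sigma^2$ is a known quadratic plus $W_t((1-t)x)$, with $t=\sigma^2/(1+\sigma^2)$.

Take $\mathcal E_0=W$, and let $X_i$ be the ball of radius $(N-i)/L$ about the origin. Let $Q_i$ add an $\mathcal N(0,I/N)$ step conditioned to have length at most $1/L$.

**Lemma 1.** *For $\zeta\in(0,1)$ and a suitable $N=O(L^2(d+\log(L/\zeta)))$, this chain satisfies (1) with $C=e^2$, and $|\mathcal E_i-W_{i/N}|\le\zeta$. The path law of its exact denoiser is at most $e^\zeta$ times that of the unconditioned chain. In particular, $\mu\le e^\zeta\mu_{\rm target}$.*

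**Models and learners.** For $0<i<N$ we have a class $\mathcal F_i$ of real functions on $X_i$ and an unknown approximant $f_i^*\in\mathcal F_i$. A learner maintains a model $E_1,\dots,E_{N-1}$, which need not lie in the classes. We always use $E_0=\mathcal E_0$. Define the approximation error and the learner's residual by

$$u_i=f_i^*-\mathcal E_i,\qquad r_i=f_i^*-E_i,\qquad u_0=u_N=r_0=r_N=0.$$

Fix $\delta>0$. A *correction* is a pair $(x,y)\in X_i\times X_j$ with $i>j$. It is *valid* if

$$r_j(y)-r_i(x)>\delta.$$

A correction tells the learner to raise its energy at $y$ relative to its energy at $x$. If $i=N$ or $j=0$, it concerns a single point. The learner has *mistake bound* $m$ if it cannot receive $m+1$ valid corrections in a row from its initial state.

**Lemma 2.**

1. *If every $\mathcal F_i$ has a $\delta/2$-net of size $M$ in the supremum norm, some learner has $m\le N^2\log M$.*
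2. *Suppose $f_i^*=\langle\theta_i,\phi_i\rangle$ in a Hilbert space, with known features $\|\phi_i\|\le1$ and $\|\theta_i\|\le B$. The perceptron has $m\le2NB^2/\delta^2$. In dimension $D$, the ellipsoid method has $m=O((ND)^2\log(2+NB/\delta))$.*

Part 1 gives a polynomial bound for polynomial-size networks with bounded weights, bounded inputs and Lipschitz activations. The learners in part 2 also run in polynomial time.

*Cost* counts draws from the kernels and buffers, evaluations of $\mathcal E_0$ and of the model, and learner updates. In Section 3.3 it also counts feasibility queries to the classes.

## 3 Methods

We first describe the estimator and the training loop. Sections 3.2 and 3.3 then answer (Q1) and (Q2). All proofs are in the appendix, and $\varepsilon\in(0,1/2]$ throughout.

### 3.1 Bootstrapping down to the clean energy

A *filter* started at $x\in X_i$ produces $K$ weighted particles $(y_j^k,w_j^k)$ at each level $j<i$. Let $\Gamma_j=\frac1K\sum_kw_j^k$, and let $\nu_j$ be the normalized weighted empirical measure. The first step draws independently

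$$y_{i-1}^k\sim Q_i(x),\qquad w_{i-1}^k=e^{-E_{i-1}(y_{i-1}^k)}.$$

For $j=i-1,\dots,1$, the next step draws independently

$$z^k\sim\nu_j,\qquad y_{j-1}^k\sim Q_j(z^k),\qquad w_{j-1}^k=\Gamma_j\,e^{E_j(z^k)-E_{j-1}(y_{j-1}^k)}.$$

This is a standard particle filter. The BNEM estimator of $\mathcal E_i(x)$ is $-\log\Gamma_{i-1}$, and ours is $-\log\Gamma_0$.

Each filter also draws one point $Y_j\sim\nu_j$ at every level. Let $\Gamma^*=\max_{j<i}\Gamma_j$, attained at level $J$. Given a threshold $H>1$, the filter *collapses* if $\Gamma^*>H\Gamma_0$. In that case the model promised mass that the clean energy did not confirm.

> **Algorithm 1.** Repeat for at most $T=m+1$ rounds.
> 1. Run $n$ filters from the root.
> 2. For $i=N-1,\dots,1$, choose a buffer $\mathcal B_i$ of points in $X_i$, and run one filter from each of them.
> 3. If no filter *objects*, return the model and $\hat Z$, the least $\Gamma_0$ among the root filters.
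> 4. Otherwise take the first objecting filter of lowest starting level, and give its correction to the learner.

A root filter objects if it collapses, and its correction is $(o,Y_J)$. The buffers and their objections are specified below.

The trained sampler runs a filter from the root and returns $Y_0$ with probability $\min(1,\Gamma_0/\hat Z)$. Otherwise it starts again. We say that training **succeeds** if:

- $|\hat Z/Z-1|\le\varepsilon$;
- the sampler uses at most three filters per sample on average;
- its output law is at most $\mu/(1-\varepsilon)$, and hence within $\varepsilon$ of $\mu$ in total variation.

### 3.2 Training with a covering buffer

Suppose we can sample from laws $\rho_i$ with

$$\pi_i\le\Lambda\rho_i\qquad(0<i<N),\tag{3}$$

and let $\rho_N$ be the point mass at $o$. We never evaluate their densities. Such laws are obtained by noising any clean law $\rho$ with $\mu\le\Lambda\rho$. For example, if $\mu$ is a mixture of $\Lambda$ metastable states, $\rho$ can be their equally weighted mixture.

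Let $\mathcal B_i$ consist of $n$ fresh draws from $\rho_i$. A filter from $x\in\mathcal B_i$ objects if $\Gamma^*>He^{-E_i(x)}$, and its correction is $(x,Y_J)$.

**Theorem 1.** *Assume (1), (3), and a learner with mistake bound $m$. Suppose that for all $0\le j<i\le N$,*

$$\mathbb E\,e^{u_i(x_i)-u_j(x_j)}\le e^{2\delta},\tag{4}$$

*where $x_i\sim\rho_i$ and $x_j$ is obtained from $x_i$ by the exact denoiser. For suitable $n,H,K$, training succeeds with probability at least $1-\varepsilon$. Its cost and $K$ are polynomial in $N,C,m,\Lambda,e^\delta$ and $1/\varepsilon$.*

Condition (4) is an average-case condition, implied by $|u_i|\le\delta$. It allows the best model to be wrong by a polynomial factor in density at every level. The classes need not be closed under bootstrapping.

The proof avoids the circularity because it never needs a correct label at a buffer point. An objection shows that the model is too high at $x$ or too low at $Y_J$, and the learner can use this without knowing which. Conversely, if objections are rare on the buffer, a root filter retains almost all of the target's mass. This converse does not use (4), so the stopping rule is reliable whatever model is supplied.

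### 3.3 Training without data

Without a buffer, the model must rule out wells at points that have not been labelled. The following one-sided version of the star number (Hanneke and Yang, 2015) measures how hard this is.

**Definition 1.** The *needle number* $\mathfrak n_\gamma(\mathcal F)$ is the supremum of the integers $s\ge1$ for which there are points $x_1,\dots,x_s$ and functions $f_0,\dots,f_s\in\mathcal F$ such that, for $1\le k,l\le s$,

$$f_k(x_k)\le f_0(x_k)-\log s,\qquad |f_k(x_l)-f_0(x_l)|\le\gamma\quad(l\ne k).$$

The depth $\log s$ is what one site needs in order to outweigh the others.

Fix an integer $s>\max_i\mathfrak n_{10\delta}(\mathcal F_i)$. Call $y\in X_i$ *open given* $A\subset X_i$ if some $f\in\mathcal F_i$ satisfies

$$|f-E_i|\le5\delta\ \text{ on }A,\qquad f(y)<E_i(y)-5\delta-\log s.\tag{5}$$

Deciding (5) is one feasibility query. For a linear class it is a linear program.

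Let $\mathcal P_i$ be the set of level-$i$ particles of all filters started above level $i$ in the current round. Choose $\mathcal B_i\subset\mathcal P_i$ so that no point of $\mathcal P_i$ is open given $\mathcal B_i$. Appendix C does this with $|\mathcal B_i|\le4s(1+\log_2|\mathcal P_i|)$. A filter from $x\in\mathcal B_i$ objects according to the first applicable row of this table.

| Event | Correction |
|---|---|
| The filter collapses | $(o,Y_J)$ |
| $-\log\Gamma_0>E_i(x)+3\delta$ | $(o,x)$ |
| $-\log\Gamma_0<E_i(x)-3\delta$ | $(x,Y_0)$ |

**Theorem 2.** *Assume (1), $\sup|u_i|\le\delta$ for all $i$, and a learner with mistake bound $m$ for single-point corrections. For suitable $n,H,K$, training succeeds with probability at least $1-\varepsilon$. Its expected cost and $K$ are polynomial in $N,C,m,s,e^\delta,1/\delta$ and $1/\varepsilon$.*

The essential point is that $|\mathcal B_i|$ depends only logarithmically on the number of filters started above it. The number of labels therefore does not multiply from level to level.

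The dependence on the needle number cannot be removed.

**Theorem 3.** *Let $\mathcal F$ be a convex class on a set $\mathcal X$, and let $2^N\le\mathfrak n_\delta(\mathcal F)$. For masking noise there are input maps $\psi_i:X_i\to\mathcal X$ and $f_0\in\mathcal F$ with the following property. Put $\mathcal F_i=\{(f-f_0)\circ\psi_i:f\in\mathcal F\}$. Any algorithm that samples within total variation $1/4$ from every target with $\sup_i\sup|u_i|\le\delta$ needs at least $2^N/4-1$ energy evaluations in the worst case.*

*Moreover, $\mathfrak n_{10\delta}(\mathcal F)\le(\mathfrak n_\delta(\mathcal F)+1)^{10}$.*

Input maps and known offsets increase neither needle numbers nor net sizes. So consider a convex class of polynomial metric entropy, with $e^\delta$ and $1/\delta$ polynomially bounded. By Theorems 2 and 3, **data-free training has polynomial cost on all chains and input maps if and only if the needle number is polynomial.**

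## 4 Related works

**Neural samplers.** Algorithm 1 takes its noised energies and its bootstrapping from OuYang et al. (2026), and its alternation of simulation and fitting from iDEM. Refitting the potentials of a particle filter goes back to Guarniero et al. (2017) and Heng et al. (2020). Recent corrected self-training methods do not claim convergence at a fixed buffer size (Nguyen et al., 2026). Pedramfar and Ravanbakhsh (2026) bound the regret of learning a tilted distribution, assuming exact Gibbs sampling.

**Sampling with a given approximation.** Sinclair and Jerrum (1989) showed that crude estimates of partial partition functions suffice for accurate sampling. Rohatgi et al. (2025) and Golowich et al. (2026) extend this to approximate value functions. Our final sampler is essentially the filter with rejection in the latter paper, and (1) is its action-level coverage condition. These results take the approximation as input, whereas we assume only that it exists.

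**Reinforcement learning.** The closest training guarantee is that of Foster et al. (2025), for exactly linear KL-regularized value functions with resets. It handles noisy rewards and stochastic dynamics, which we do not. Our results allow nonlinear classes and a fixed misspecification with no error floor. For reward maximization in deterministic systems, Du, Lee, Mahajan and Wang (2020) tolerate misspecification of the order of the optimality gap divided by the square root of the eluder dimension. Mhammedi et al. (2024) use resets under coverability conditions on all policies, while (3) concerns only the target. Our lower bounds adapt the hidden-leaf and approximate-rank constructions of Du, Kakade, Wang and Yang (2020).

**Active learning.** Scale-sensitive star numbers appear in Foster et al. (2021). Predicting labels and then checking a small certificate follows Hegedűs (1995). Our buffer selection uses the sampling argument of Clarkson (1995), and Lemma 2(1) modifies the halving algorithm of Littlestone (1988).

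## 5 Applications

The following results bound running time, with no learning oracle. Time counts arithmetic operations, draws, evaluations of the energy and features, and linear programs in $D$ variables.

**Corollary 1 (linear energies).** *Assume (1) and $|\mathcal E_i-\langle\theta_i,\phi_i\rangle|\le\delta$ for $0<i<N$. Here $\phi_i:X_i\to\mathbb R^D$ is known, $\|\phi_i\|\le1$, and $\|\theta_i\|\le B$ with $B\ge2$.*

1. *Without data, training succeeds with probability $1-\varepsilon$ in expected time*
$$\mathrm{poly}(N,C,D,\log B,1/\varepsilon)\cdot\exp\!\big(O(\delta+(\delta^2D\log2D)^{1/3})\big).$$
2. *For masking noise and some features, every data-free sampler with error at most $1/4$ needs at least $\frac18\lfloor\exp((\delta^2D/4)^{1/3})\rfloor-1$ energy evaluations.*
3. *With buffers satisfying (3), time $\mathrm{poly}(N,C,D,\log B,\Lambda,e^\delta,1/\varepsilon)$ suffices.*

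By Lemma 1, parts 1 and 3 apply to every target of the form (2), with $d,L$ in place of $N,C$. The functions $W_t$ need to be approximated only on a ball of radius $O(L(d+\log(LD/\varepsilon)))$. Thus an approximation with error $O(D^{-1/2}\log2D)$ gives a polynomial-time sampler from energy evaluations alone, whatever barriers the target has.

**Proposition 1 (sharpness for Gaussian noise).** *For every $d$ there is $c$ such that the following holds for all large $L$, with $D=2\lceil L\rceil$. There are Fourier features $\phi_t:\mathbb R^d\to\mathbb R^D$ and a family of targets (2) whose functions $W_t$ are within $D^{-1/2}\log^cL$ of linear functions of $\phi_t$ on the ball of radius $L^2$. Sampling this family within total variation $1/4$ needs $L^d/\log^cL$ energy evaluations.*

Since $d$ is arbitrary, no algorithm polynomial in $d,L,D$ tolerates $\delta=D^{-1/2+\lambda}$ for a fixed $\lambda>0$. The proof also shows that these $W_t$ are well approximated by one softplus unit applied to a quadratic. So the buffer cannot be dropped from Theorem 1, even for very small networks.

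**Corollary 2 (linear densities).** *Assume (1). Suppose each $p_i$, $0<i<N$, is within a factor $\kappa\ge2$ of $\langle\theta_i,\phi_i\rangle$. Here $\phi_i:X_i\to[0,1]^D$ is known and has first coordinate $1$, and $\theta_i\in[1/B,B]^D$ with $B\ge2$. Then data-free training succeeds with probability $1-\varepsilon$ in expected time $\mathrm{poly}(N,C,D,\kappa,\log B,1/\varepsilon)$.*

As a check on its strength, this recovers the theorem of Arenas et al. (2021) that the length-$N$ words accepted by a nondeterministic automaton can be approximately counted. Use masking noise with $p_0=2^{-N}+\mathbf 1\{\text{accepted}\}$. The features of a prefix are $1$ and the indicators of the states it reaches. The accepted completions form a union over those states, and the size of this union is within a factor $D$ of the sum of the sizes. Adding $2^{-N}$ to each coefficient permits $B=2^N$.

## 6 Conclusion

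Neither accumulated bias nor incorrect mode weights need limit bootstrapped energy matching. With a covering buffer, rough approximation by a learnable class is enough for accurate sampling. Without one, the additional worst-case cost for convex classes is determined, up to polynomials, by the needle number.

**Limitations and future work.** The guarantees concern Algorithm 1, not the original one-step BNEM update. The polynomials have high degree, and we report no experiments. For general networks we bound the number of updates but not the time to compute an update or a prediction. Theorem 2 needs uniform approximation. The lower bound for arbitrary convex classes uses masking noise and worst-case input maps. For Gaussian noise our lower bound is the more specific Proposition 1.

# Appendix

## A Details of training

### A.1 Unbiasedness

For a filter from $x\in X_i$ and a function $h\ge0$ on $X_j$, put $A_j(h)=\Gamma_j\,\nu_j(e^{E_j}h)$. The definition of the weights gives two facts.

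- $A_{i-1}(h)$ is the average of $K$ independent copies of $h(y)$, with $y\sim Q_i(x)$.
- For $0<j<i$, given levels $j$ and above, $A_{j-1}(h)$ is the average of $K$ independent copies of
$$\Gamma_j\,e^{E_j(z)}h(y),\qquad z\sim\nu_j,\quad y\sim Q_j(z).\tag{6}$$

The conditional mean of (6) is $A_j(Q_jh)$. Hence, for every model,

$$\mathbb E\big[\Gamma_j\,e^{E_j(Y_j)}h(Y_j)\big]=Q_i\cdots Q_{j+1}h(x).\tag{7}$$

Note that $A_0(p_0)=\Gamma_0$. For a root filter, (7) gives $\mathbb E[\Gamma_0\mathbf 1_S(Y_0)]=Z\mu(S)$.

### A.2 The stopping rule

**Lemma 3.** *Let $n\ge(2/\varepsilon)\log(4T/\varepsilon)$. Outside an event of probability $\varepsilon/2$, training succeeds whenever it stops with $\hat Z\ge(1-\varepsilon/2)Z$.*

*Proof.* Given the model of a round, its root filters are independent, and $\mathbb E\Gamma_0=Z$. By Markov's inequality, they all have $\Gamma_0>(1+\varepsilon)Z$ with probability at most $(1+\varepsilon)^{-n}\le e^{-n\varepsilon/2}$.

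Call the model *poor* if $\mathbb P(\Gamma_0<(1-\varepsilon/2)Z)>\varepsilon/2$. With a poor model, all root filters have $\Gamma_0\ge(1-\varepsilon/2)Z$ with probability at most $e^{-n\varepsilon/2}$. Over $T$ rounds, these two events have total probability at most $\varepsilon/2$.

Outside them, stopping as in the statement implies that the model is not poor and that $\hat Z\le(1+\varepsilon)Z$. One trial of the sampler then accepts with probability at least

$$(1-\varepsilon/2)^2Z/\hat Z\ \ge\ (1-\varepsilon)Z/\hat Z\ \ge\ 1/3.$$

It accepts a point of $S$ with probability at most $\mathbb E[\Gamma_0\mathbf 1_S(Y_0)]/\hat Z=Z\mu(S)/\hat Z$. Dividing gives the bound $\mu(S)/(1-\varepsilon)$. ∎

### A.3 Proof of Lemma 2

*Part 1.* Maintain a subset $V$ of the product of the nets, initially the whole product. For $f$ uniform on $V$, choose $E_l(x)$ to be a quantile satisfying

$$\mathbb P(f_l(x)\le E_l(x))\ge1-l/N,\qquad\mathbb P(f_l(x)\ge E_l(x))\ge l/N.$$

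On a correction $(x,y)\in X_i\times X_j$, delete every $f$ with both $f_j(y)\le E_j(y)$ and $f_i(x)\ge E_i(x)$. A condition at level $0$ or $N$ counts as true. The deleted fraction is at least $(1-j/N)+i/N-1\ge1/N$.

A valid correction never deletes the tuple within $\delta/2$ of $f^*$, since deletion would imply $r_j(y)-r_i(x)\le\delta$. After $m$ valid corrections we therefore have $(1-1/N)^mM^{N}\ge1$, which gives the bound.

*Part 2.* Concatenate the parameters of all levels, so that $\|\theta^*\|^2\le NB^2$. A valid correction supplies a known vector $v$ with $\|v\|^2\le2$ and $\langle\theta^*-\theta,v\rangle>\delta$. Starting from $\theta=0$, each update $\theta\leftarrow\theta+\delta v/2$ lowers $\|\theta^*-\theta\|^2$ by at least $\delta^2/2$.

Alternatively, let $\theta$ be the center in the ellipsoid method, started from the ball of radius $\sqrt NB+\delta$. Every cut retains the ball of radius $\delta/2$ about $\theta^*$ and multiplies the volume by at most $e^{-1/(2ND+2)}$. Comparing volumes gives the bound. ∎

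## B Proof of Theorem 1

Set

$$\eta=\frac{\varepsilon}{8N},\quad n=\Big\lceil\frac{2\Lambda}{\eta}\log\frac{8T}{\varepsilon}\Big\rceil,\quad G=\frac{8TN^2ne^{2\delta}}{\varepsilon},\quad H=4Ge^\delta,\quad\alpha=\frac{\varepsilon}{8H}.$$

Let $K$ be the least integer with

$$\beta:=N\exp\Big(-\frac{K\alpha^2\eta^2}{2N^2C^2H^2}\Big)\le\frac{\varepsilon}{8Tn}.$$

There are at most $TNn$ filters, so the cost is polynomial.

**Step 1: large weights give valid corrections.** Put $g_l=p_le^{-u_l}$. Then $e^{E_j}g_j=e^{-r_j}$ for $j<N$, and $g_N(o)=Z$. For a filter from $x\sim\rho_i$, equations (7) and (4) give

$$\mathbb E\,\frac{\Gamma_je^{-r_j(Y_j)}}{g_i(x)}=\mathbb E\,\frac{Q_i\cdots Q_{j+1}g_j(x)}{g_i(x)}=\mathbb E\,e^{u_i(x_i)-u_j(x_j)}\le e^{2\delta}.$$

By Markov's inequality, outside an event of probability $\varepsilon/8$, all filters satisfy

$$\Gamma_je^{-r_j(Y_j)}\le G\,g_i(x)\quad\text{for all }j<i.\tag{8}$$

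If a buffer filter objects, (8) gives $r_J(Y_J)-r_i(x)>\log(H/G)>\delta$. If a root filter has $\Gamma^*>HZ/4$, it gives $r_J(Y_J)>\delta$. In both cases the correction is valid.

**Step 2: what the absence of objections shows.** Fix the model of a round. For $0<i<N$, call $x\in X_i$ *calm* if a filter from $x$ objects with probability at most $1/2$. Declare the root calm. Call the model *sound* if $\pi_i(\text{not calm})\le\eta$ for all $i$.

If soundness fails at level $i$, then by (3) each buffer filter at that level objects with probability at least $\eta/(2\Lambda)$. None objects with probability at most $\varepsilon/(8T)$. So, outside an event of probability $\varepsilon/8$, the model is sound in every round without a buffer objection.

**Step 3: the filter retains the mass of calm paths.** Define $q_0=p_0$ and

$$q_i(x)=\mathbb E_{y\sim Q_i(x)}\min\{q_{i-1}(y),\tau_i(x)\}.$$

Here $\tau_i(x)=0$ if $x$ is not calm. If $x$ is calm, $\tau_i(x)$ is a quantile with

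$$\mathbb P\big(q_{i-1}(y)>\tau_i(x)\big)\le\eta/C\le\mathbb P\big(q_{i-1}(y)\ge\tau_i(x)\big).$$

In both cases $\tau_i\le Cq_i/\eta$. We prove two claims by induction on $i\ge1$.

- **(a)** With probability at least $1-\beta$, a filter from $x\in X_i$ satisfies $\Gamma_0+\alpha\Gamma^*\ge(1-\alpha)q_i(x)$.
- **(b)** If $i<N$, then $q_i\le2He^{-E_i}$.

Assume (b) at all levels $0<j<i$. By (6), $A_{j-1}(q_{j-1})$ is at least the average of $K$ conditionally independent copies of

$$\Gamma_je^{E_j(z)}\min\{q_{j-1}(y),\tau_j(z)\}.$$

These have conditional mean $A_j(q_j)$ and lie in $[0,2CH\Gamma_j/\eta]$. By Hoeffding's inequality,

$$A_{j-1}(q_{j-1})\ge A_j(q_j)-\alpha\Gamma_j/N$$

except with probability $\beta/N$. In the first step the truncated summands have mean $q_i(x)$ and lie in $[0,Cq_i(x)/\eta]$. So $A_{i-1}(q_{i-1})\ge(1-\alpha)q_i(x)$ except with probability $\beta/N$. Summing these inequalities and using $A_0(q_0)=\Gamma_0$ proves (a).

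Claim (b) is trivial unless $x$ is calm. If it is calm, then since $\beta<1/2$, with positive probability its filter satisfies (a) and does not object. On that event,

$$(1-\alpha)q_i(x)\le(1+\alpha)\Gamma^*\le(1+\alpha)He^{-E_i(x)}.$$

The two ends are deterministic and $\alpha\le1/3$, so (b) follows. In particular, its constant does not grow with $i$.

**Step 4: calm paths carry almost all the mass.** Under the exact denoiser from a calm point $x_i$,

$$\frac{q_i(x_i)}{p_i(x_i)}\ge\mathbb E\Big[\mathbf 1\{q_{i-1}(x_{i-1})\le\tau_i(x_i)\}\,\frac{q_{i-1}(x_{i-1})}{p_{i-1}(x_{i-1})}\,\Big|\,x_i\Big].$$

Iterating, $q_N(o)/Z$ is at least the probability that $x_1,\dots,x_N$ are all calm and no quantile is exceeded. By (1), a step from a calm point exceeds its quantile with probability at most $\eta$. A sound model therefore has

$$q_N(o)\ge(1-2N\eta)Z=(1-\varepsilon/4)Z.$$

**Step 5: conclusion.** Outside an event of probability $Tn\beta\le\varepsilon/8$, all root filters satisfy (a). In a round without a buffer objection, each then satisfies

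$$\Gamma_0+\alpha\Gamma^*\ge(1-3\varepsilon/8)Z.$$

If such a filter collapses, then $2\Gamma^*/H>Z/2$, and its correction is valid by Step 1. If it does not, then $\alpha\Gamma^*\le\varepsilon\Gamma_0/8$, so $\Gamma_0\ge(1-\varepsilon/2)Z$.

Root corrections are used only in rounds without a buffer objection. Thus, outside an event of probability $3\varepsilon/8$, every correction is valid, and the algorithm stops within $m+1$ rounds with $\hat Z\ge(1-\varepsilon/2)Z$. Lemma 3 completes the proof. ∎

## C Proof of Theorem 2

### C.1 Selecting the buffer

**Lemma 4.** *For any model and any nonempty finite $\mathcal P\subset X_i$, one can find $\mathcal B\subset\mathcal P$ such that no point of $\mathcal P$ is open given $\mathcal B$, and $|\mathcal B|\le4s(1+\log_2|\mathcal P|)$. This takes $O(|\mathcal P|)$ feasibility queries in expectation.*

*Proof.* In any finite set $S$, at most $s$ points $y$ are open given $S\setminus\{y\}$. Otherwise take $s+1$ such points $y_0,\dots,y_s$, with witnesses $f_0,\dots,f_s$ in (5). For $k\ge1$,

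$$f_k(y_k)<E_i(y_k)-5\delta-\log s\le f_0(y_k)-\log s.$$

For $l\notin\{0,k\}$, both $f_k(y_l)$ and $f_0(y_l)$ are within $5\delta$ of $E_i(y_l)$. This contradicts $s>\mathfrak n_{10\delta}(\mathcal F_i)$.

Start with $O=\mathcal P$ and $\mathcal B=\emptyset$. While $|O|>4s$, draw a uniform subset $A\subset O$ of size $4s$. Let $O'$ be the set of points of $O$ that are open given $A$. If $|O'|\le|O|/2$, add $A$ to $\mathcal B$ and replace $O$ by $O'$. At the end, add $O$ to $\mathcal B$.

No point is open given a set containing it. If $y$ is uniform in $O\setminus A$, then given $A\cup\{y\}$ it is uniform in that set. It is therefore open given $A$ with probability at most $s/(4s+1)$. Hence $\mathbb E|O'|\le|O|/4$, and each trial halves $O$ with probability at least $1/2$. This proves the bounds on size and cost. Finally, a point that is not open given $A$ is not open given any superset of $A$. ∎

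### C.2 Accuracy of one filter

Set

$$n=\Big\lceil\frac2\varepsilon\log\frac{4T}\varepsilon\Big\rceil,\quad\zeta=\min\{\delta,\varepsilon/2\},\quad H=\frac{8Te^{2\delta}}\varepsilon,\quad\alpha=\frac\zeta{4H},\quad\kappa=se^{6\delta}.$$

Choose integers $b,K$ with

$$b\ge4s\big(1+\log_2(K(n+Nb))\big),\qquad 2NT(n+Nb)\exp\Big(-\frac{2K\alpha^2}{N^2C^2\kappa^2}\Big)\le\frac\varepsilon4.$$

The required lower bounds on $b$ and $K$ involve $b$ and $K$ only through logarithms, so both can be taken polynomial. By Lemma 4 and downward induction, every buffer has size at most $b$. Each round runs at most $n+Nb$ filters, which gives the cost bound.

Call a particle $y$ at level $j$ *safe* if $E_j(y)-\mathcal E_j(y)\le\log\kappa$. Abbreviate $A_j=A_j(p_j)$. Call a filter from $x\in X_i$ *regular* if:

- $|A_{i-1}-p_i(x)|\le\alpha p_i(x)$;
- $|A_{j-1}-A_j|\le\alpha\Gamma_j/N$ at every level $0<j<i$ at which all its particles are safe.

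Safety at level $j$ is determined before the next step is drawn. When it holds, (1) puts the summands (6), with $h=p_{j-1}$, in $[0,C\kappa\Gamma_j]$. The summands of the first step lie in $[0,Cp_i(x)]$. By Hoeffding's inequality, all filters in all rounds are regular outside an event of probability $\varepsilon/4$.

Consider a regular filter whose particles are all safe. It has $|A_j-\Gamma_0|\le\alpha\Gamma^*$ for every $j<i$. There are two cases.

**(i) It does not collapse.** Then $|A_{i-1}-\Gamma_0|\le\zeta\Gamma_0/4$ and $|A_{i-1}-p_i(x)|\le\zeta p_i(x)/4$. Hence

$$|-\log\Gamma_0-\mathcal E_i(x)|\le\zeta.$$

**(ii) It collapses.** Then $J\ge1$, and

$$\nu_J(e^{E_J-\mathcal E_J})=A_J/\Gamma_J\le1/H+\alpha\le2/H.$$

Condition on all particles. By Markov's inequality, $\mathcal E_J(Y_J)-E_J(Y_J)>2\delta$ except with probability $2e^{2\delta}/H=\varepsilon/(4T)$. This inequality makes $(o,Y_J)$ valid.

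### C.3 Induction over noise levels

Consider a round in which all filters are regular. Let $i$ be the lowest starting level of an objecting filter, or $i=N$ if none objects. We show that all particles at levels $j<i$ are safe.

Level $0$ is safe because $E_0=\mathcal E_0$. Let $0<j<i$, and assume the claim below $j$. The filters from $\mathcal B_j$ have only safe particles and do not object. By (i), $|\mathcal E_j-E_j|\le3\delta+\zeta\le4\delta$ on $\mathcal B_j$. Therefore $|f_j^*-E_j|\le5\delta$ on $\mathcal B_j$.

No point of $\mathcal P_j$ is open given $\mathcal B_j$, so $f_j^*\ge E_j-5\delta-\log s$ on $\mathcal P_j$. It follows that $E_j-\mathcal E_j\le6\delta+\log s=\log\kappa$ on $\mathcal P_j$, as claimed.

Thus (i) or (ii) applies to every filter started at level $i$. If the selected filter objects without collapsing, then $|-\log\Gamma_0-f_i^*(x)|\le2\delta$, and its correction is valid. If it collapses, its correction is valid except with probability $\varepsilon/(4T)$. Here we use that the selection depends on the particles but not on the draws $Y_j$.

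So, outside an event of probability $\varepsilon/2$, all corrections are valid and the algorithm stops within $T$ rounds. In the last round, (i) applies to the root filters and gives $\hat Z\ge e^{-\zeta}Z\ge(1-\varepsilon/2)Z$. Lemma 3 completes the proof. ∎

## D Proof of Theorem 3

We use a standard observation.

**Lemma 5.** *Suppose $M$ energies agree with one fixed energy outside pairwise disjoint sets $S_1,\dots,S_M$, respectively. Suppose the $k$th target gives $S_k$ mass at least $1/2$. Sampling all these targets within total variation $1/4$ needs at least $M/4-1$ evaluations.*

*Proof.* Run an algorithm with at most $q$ queries on the fixed energy. Its queries and output meet at most $q+1$ of the sets. If they miss $S_k$, the run on the $k$th energy with the same random seed is identical. So for some $k$, the output on that energy lies in $S_k$ with probability at most $(q+1)/M$. This probability must be at least $1/4$. ∎

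Let $s=2^N$. A subfamily of a family in Definition 1 is again such a family, so there is one of size $s$ with tolerance $\delta$. Index it by $\{0,1\}^N$, keeping the name $f_0$ for its center. For a prefix $w\in X_i$, put $\psi_i(w)=x_{w0^i}$.

For $z\in\{0,1\}^N$, take $p_0=1+(s-1)\mathbf 1_{\{z\}}$. This target gives $z$ mass $s/(2s-1)>1/2$. At level $i$, its noised energy is zero except at the prefix $w$ of $z$. There it equals $-\ell_i$, where

$$\ell_i=\log(1+(s-1)2^{-i})\le\log s.$$

Let $k=w0^i$ and $\lambda=\ell_i/(f_0(x_k)-f_k(x_k))\in[0,1]$. By convexity, $\lambda(f_k-f_0)\circ\psi_i\in\mathcal F_i$. This function equals $\mathcal E_i$ at $w$ and is within $\delta$ of it elsewhere. Lemma 5 gives the lower bound.

For the last assertion, take a family of size $s$ with tolerance $10\delta$. Replace each $f_k$ by $f_0+(f_k-f_0)/10$, and keep $\lfloor s^{1/10}\rfloor$ members. This is a family with tolerance $\delta$, so $\lfloor s^{1/10}\rfloor\le\mathfrak n_\delta(\mathcal F)$. ∎

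## E Proof of Lemma 1

Extend the recursion for $p_i$ to all of $\mathbb R^d$. Convolution preserves the property that $\log p_i$ is $L$-Lipschitz. For $\|y-x\|\le1/L$ we therefore have $p_{i-1}(y)\le e\,p_{i-1}(x)\le e^2p_i(x)$, which is (1).

Let $P$ be the unconditioned kernel, with step $z=\xi/\sqrt N$. Put $\tau=\mathbb E[e^{L\|z\|};\,L\|z\|>1]$, and take $N\ge8L^2$. On the event $L\|z\|>1$,

$$L\|z\|\le L^2\|z\|^2\le\|\xi\|^2/8,\qquad\|\xi\|^2/8\ge N/(8L^2).$$

Hence $\tau\le e^{-N/(8L^2)}\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}e^{-N/(8L^2)}$. Some $N$ of the stated order has $5N\tau\le\zeta$.

The discarded steps have probability at most $\tau$. Their contribution to $Pp_{i-1}(x)$ is at most $\tau p_{i-1}(x)\le e\tau p_i(x)$. Therefore

$$(1-\tau)p_i\le Pp_{i-1}\le(1+e\tau)p_i.$$

Iterating gives $e^{-2N\tau}\le P^ip_0/p_i\le e^{3N\tau}$, which is the bound on the energies. The density ratio of the two denoising path laws is at most $(1-\tau)^{-N}P^Np_0(0)/p_N(0)\le e^{5N\tau}$. The unconditioned denoiser ends with law proportional to $e^{-W}\mathcal N(0,I)$, which is $\mu_{\rm target}$. ∎

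For Gaussian buffers, suppose $\mu_{\rm target}\le\Lambda\rho$. Let $\rho_i$ be the law of $(1-t)x+\sqrt{t(1-t)}\,\xi$ projected onto $X_i$, with $t=i/N$ and $x\sim\rho$. Given its endpoint, the unconditioned denoiser is a Brownian bridge. So (3) holds with $e^\zeta\Lambda$ in place of $\Lambda$.

## F Proof of Corollaries 1 and 2

Let $U$ be an $s\times s$ matrix of rank at most $D$, with unit diagonal and off-diagonal entries at most $\lambda$ in absolute value. Since $(\operatorname{tr}U)^2\le D\|U\|_F^2$, we have $1/D\le1/s+\lambda^2$. Thus

$$s\ge2D\quad\Longrightarrow\quad\lambda\ge(2D)^{-1/2}.\tag{9}$$

We also use the theorem of Alon (2009). For an absolute $c_0>0$, if $s^{-1/2}\le\lambda<1/4$, then every such matrix has

$$D\ge\frac{c_0\log s}{\lambda^2\log(1/\lambda)}.$$

**Corollary 1, part 1.** We may increase $\delta$ to $\max\{\delta,D^{-1/2}\}$ without changing the claimed bound. Let $\mathcal F_i$ be the whole span of the features, so that (5) is a linear program. A needle family of size $s\ge2D$ and tolerance $\gamma$ gives a matrix as above, namely

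$$U_{kl}=\frac{f_0(x_l)-f_k(x_l)}{f_0(x_k)-f_k(x_k)},\qquad\lambda=\frac\gamma{\log s}.$$

If $\lambda\ge1/4$, then $\log s\le4\gamma$. Otherwise (9) and Alon's theorem give $\log^3s\le\gamma^2D\log(2D)/c_0$. Apply Theorem 2 with $\gamma=10\delta$ and the ellipsoid learner.

**Part 2.** Let $a=(\delta^2D/4)^{1/3}$ and $s=\lfloor e^a\rfloor$. Two independent uniform vectors in $\{\pm D^{-1/2}\}^D$ have inner product exceeding $\delta/a$ in absolute value with probability at most $2e^{-2a}$. By a union bound, there are $s$ unit vectors $x_k$ with no such pair.

The functions $f_0=0$ and $f_k=-a\langle x_k,\cdot\rangle$ show that the linear functions of norm at most $a$ have $\mathfrak n_\delta\ge s$. Apply Theorem 3 with $N=\lfloor\log_2s\rfloor$.

**Part 3.** Increase $\delta$ to $\max\{\delta,1\}$, and apply Theorem 1 with the ellipsoid learner.

For the Gaussian versions, use Lemma 1 with $\zeta=\min\{\varepsilon/4,D^{-1/2}\}$ and train to accuracy $\varepsilon/4$. The approximation error grows by at most $D^{-1/2}$. ∎

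**Corollary 2.** Take $\delta=\log\kappa$ and $\mathcal F_i=\{-\log\langle\theta,\phi_i\rangle:\theta\in[1/B,B]^D\}$. Again (5) is a linear program. For a needle family of size $s$ and tolerance $\gamma$, the matrix $(e^{f_0(x_l)-f_k(x_l)})_{kl}$ has rank at most $D$. Its diagonal entries are at least $s$, and its other entries lie in $[0,e^\gamma]$. Normalizing the rows and using (9) gives $s\le\max\{2D,e^\gamma\sqrt{2D}\}$.

At each level use the model $E_i=-\log\max\{\langle\theta,\phi_i\rangle,1/B\}$. Since $\langle\theta_i,\phi_i\rangle\ge1/B$, a valid single-point correction at $x$ implies

$$\pm\langle\theta_i-\theta,\phi_i(x)\rangle>\delta/B$$

with a known sign. The ellipsoid method makes $O(D^2\log(2DB))$ such updates per level. Theorem 2 applies. ∎

## G Proof of Proposition 1

**The targets.** For small $\sigma>0$, put

$$a=d+(d+1)\log(1/\sigma),\qquad L=\sqrt{2a}/\sigma,\qquad g(x)=e^d\sigma^{-d}e^{-\|x\|^2/(2\sigma^2)}.$$

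Every large $L$ arises in this way, and $a=O_d(\log L)$. For $z\in[0,1]^d$ define

$$e^{-W^z(x)}=1+(g(x-z)-\sigma)_+.$$

The function $W^z$ vanishes outside the ball $S_z$ of radius $\sigma\sqrt{2a}$ about $z$. Inside it, $\|\nabla W^z\|\le\|\nabla g\|/g\le L$.

The standard Gaussian integral of $g(\cdot-z)$ is at least $(e/2)^{d/2}$, which exceeds $1+\sigma$ for small $\sigma$. So the target gives $S_z$ mass at least $1/2$. A grid supplies at least $(3\sigma\sqrt{2a})^{-d}=(L/(6a))^d$ centers with disjoint balls. Lemma 5 gives the claimed number of evaluations.

**Their noised energies.** Let $\sigma_t^2=\sigma^2+t$ and $a_t=d-d\log\sigma_t\in[0,a]$. Since $e^{-W^z}$ is within $\sigma$ of $1+g(\cdot-z)$, and both functions are at least $1$,

$$\big|W_t^z(x)+h_t\big((x-z)/\sigma_t\big)\big|\le\sigma,\qquad h_t(v)=\log\big(1+e^{a_t-\|v\|^2/2}\big).$$

This is the softplus approximation mentioned in Section 5.

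The function $h_t$ and its derivatives up to order $d+2$ are bounded by a polynomial in $a$ and $\|v\|$ times $\min\{1,e^{a-\|v\|^2/2}\}$. Its $H^{d+2}$ norm is therefore $a^{O_d(1)}$. By Cauchy–Schwarz, its Fourier representation satisfies

$$h_t(v)=\int\hat h_t(\omega)\cos\langle\omega,v\rangle\,d\omega,\qquad\int(1+\|\omega\|)\,|\hat h_t(\omega)|\,d\omega\le V=a^{O_d(1)}.$$

**The features.** Following Rahimi and Recht (2007), draw $D/2$ independent frequencies $\omega_k$ with density proportional to $|\hat h_t|$. Set

$$\tilde h_t(v)=\frac{2\|\hat h_t\|_1}{D}\sum_k\operatorname{sign}\big(\hat h_t(\omega_k)\big)\cos\langle\omega_k,v\rangle.$$

Then $\mathbb E\tilde h_t=h_t$. The function $h_t$ is $V$-Lipschitz. By Markov's inequality, $\tilde h_t$ is $2V$-Lipschitz with probability at least $1/2$.

The ball $\|v\|\le(L^2+\sqrt d)/\sigma$ has a $1/D$-net of size $L^{O(d)}$. Apply Hoeffding's inequality on this net and use the Lipschitz bounds. For some choice of frequencies,

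$$|\tilde h_t-h_t|=O\big(V\sqrt{d\log L/D}\big)$$

throughout the ball.

For every $z$, the function $\tilde h_t((x-z)/\sigma_t)$ is a linear combination of the $D$ features $\cos\langle\omega_k,x/\sigma_t\rangle$ and $\sin\langle\omega_k,x/\sigma_t\rangle$. These features do not depend on $z$. When the feature vector is scaled to unit norm, the coefficients have norm at most $V$. Since $\sigma\le D^{-1/2}$ for large $L$, the total error is at most $D^{-1/2}\log^cL$. ∎
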